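# One Flip per Confounder: Statistical Decidability in Linear, Non-Gaussian Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

In a linear, non-Gaussian acyclic model (LiNGAM) without hidden variables, the distribution of the data determines the causal graph [Shimizu et al., 2006]. Genin and Mayo-Wilson [2020] sharpened this fact. Their main theorem says that the hypothesis $i\to j$ is open in the weak topology, provided that there are no confounders, the distribution has a density, and the coefficients obey a fixed bound. Orientation is then *statistically decidable*: a consistent method can keep its chance of error small at every sample size. The graph can also be learned *progressively*, meaning that more data never substantially lower the chance of being right. They asked which questions keep these properties when there are confounders.

Partial answers are known. Under faithfulness, the ancestral order of the observed variables remains identified [Hoyer et al., 2008, Salehkaleybar et al., 2020]. Genin [2021] showed that orientation can still be learned in the limit but is no longer decidable. Genin and Mayo-Wilson [2024] examined both success criteria with and without confounders, including for noise with no Gaussian component. The discovery that confounding can defeat these criteria belongs to that line of work.

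The main result of this paper settles the problem for every question about the ancestral order of a faithful model, and for every bound $\ell$ on the number of non-Gaussian confounders. When $\ell\ge1$, this includes every exhaustive question about the graph that has a consistent solution. We determine exactly which sequences of answers all consistent methods can be forced to give. For a question about $s$ variables, the criterion is that an explicit finite partial order has width at most $s+\ell$. Three special cases follow. None depends on how many other variables are observed.

| Question | Forced flips | Decidable iff | Progressively solvable iff |
|---|---|---|---|
| $i\to j$ or $j\to i$? | $\ell$ | $\ell=0$ | $\ell\le1$ |
| A given total order of $s$ variables, or its reverse? | $\lfloor \ell/(s-1)\rfloor$ | $\ell<s-1$ | $\ell<2(s-1)$ |
| Which ancestral order holds among $s$ variables? | $\binom s2+\ell s$ | never | $\ell=0$ |

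The bounds are attained by an explicit method that is not told $\ell$. They rest on an openness theorem that needs no densities, no moments, no bound on the coefficients and no bound on the number of confounders. We also prove the theorem of Genin and Mayo-Wilson [2020] itself without its density and boundedness assumptions, and with arbitrary Gaussian confounding. Like the original, that extension needs no faithfulness. To our knowledge, the general openness theorem, the width criterion and the exact counts are new.

## 1 Background: Linear Causal Models with Confounders

Fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. A **model** $M$ with $\ell$ **confounders** generates an observed vector $X\in\mathbb R^d$ by
$$X=BX+e+\Lambda u+Z,$$
subject to three conditions:

1. the graph $G(M)$, which has the edge $i\to j$ iff $B_{ji}\ne0$, is acyclic, and $\Lambda$ is a $d\times\ell$ matrix with no zero column;
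2. the variables $e_1,\dots,e_d,u_1,\dots,u_\ell$ and the vector $Z$ are mutually independent;
3. every $e_v$ and $u_k$ is non-Gaussian, and $Z$ is Gaussian with arbitrary mean and covariance.

Constants count as Gaussian. Substituting out the hidden variables of a larger LiNGAM gives a model of this form. The vector $Z$ absorbs Gaussian hidden causes and Gaussian measurement error, which do not count towards $\ell$. We write $P_M$ for the law of $X$.

Put $T=(I-B)^{-1}=\sum_{k\ge0}B^k$, $A=[\,T\mid T\Lambda\,]$ and $\xi=(e,u)$. Then $X=A\xi+TZ$. A single subscript on a matrix denotes a column. The *support* of a vector is the set of its nonzero coordinates.

By an **order** we mean a partial order $R$, described by the sets $R(v)$ of elements at or after $v$. Put $R(U)=\bigcup_{v\in U}R(v)$, and call $U$ **$R$-closed** if $R(U)=U$. In the **ancestral order** $R_M$, the set $R_M(v)$ consists of $v$ and its descendants in $G(M)$.

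A model is **faithful** if no total effect cancels: $T_v$ has support $R_M(v)$, and $T\Lambda_k$ has support $R_M(\operatorname{supp}\Lambda_k)$. We use the following classes.

- $\mathcal F_\ell$ is the class of faithful models with at most $\ell$ confounders, and $\mathcal F_\infty=\bigcup_\ell\mathcal F_\ell$.
- $\mathcal L$ is the class of all models with $\ell=0$, faithful or not. It contains the classes $\mathrm{LNG}^c_d$ of Genin and Mayo-Wilson [2020].

**Lemma 1.1.** *Let $R$ be an order on $[d]$. Let $A$ be a $d\times m$ matrix whose columns have nonempty $R$-closed supports, the first $d$ being $R(1),\dots,R(d)$. Let $\xi$ have independent non-Gaussian components, and let $W$ be an independent Gaussian vector. Then $A\xi+W$ is the observed vector of a faithful model with $m-d$ confounders and ancestral order $R$. Its matrix $T$ consists of the first $d$ columns of $A$, rescaled to have unit diagonal.*

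*Proof.* Define $T$ as stated, absorbing the scales into $\xi$. Put $B=I-T^{-1}$. This is a polynomial without constant term in the nilpotent matrix $T-I$, so $B_{ji}\neq0$ implies $j\in R(i)\setminus\{i\}$. Conversely, if $j\in R(i)\setminus\{i\}$ then $T_{ji}\ne0$, so the graph of $B$ has a path from $i$ to $j$. The ancestral order is therefore $R$.

For each remaining column $a$, put $\Lambda_k=(I-B)a$. Since $\operatorname{supp}a$ is closed, it contains $\operatorname{supp}\Lambda_k$, and hence $R(\operatorname{supp}\Lambda_k)$. The reverse inclusion follows from $a=T\Lambda_k$. Finally, put $Z=(I-B)W$. □

Let $D(M)$ be the set of lines spanned by the columns of $A$. The **signature** $\sigma(M)$ is the multiset of their supports, with one member for each line.

For finite multisets of nonempty sets, write $F\le F'$ if some injection sends each member of $F$ to a superset in $F'$. If $F\le F'$ and $F\ne F'$, the sum of the sizes of the members strictly increases. So $\le$ is a partial order.

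Throughout, $\mathcal U$ denotes a nonempty family of nonempty subsets of $[d]$ that is closed under supersets. Let $\nu_{\mathcal U}(F)$ count the members of $F$ that lie in $\mathcal U$. Then
$$F\le F'\iff \nu_{\mathcal U}(F)\le\nu_{\mathcal U}(F')\ \text{ for all }\mathcal U.\tag{1}$$
Necessity is clear. Sufficiency follows from Hall's marriage theorem, because the possible partners of a collection of members of $F$ are the members of $F'$ in the family that the collection generates.

A **frame** for an order $R$ is a finite multiset of nonempty $R$-closed sets that includes every $R(v)$. A frame determines its order, since $R(v)$ is its smallest member containing $v$. If $M\in\mathcal F_\ell$, then $\sigma(M)$ is a frame for $R_M$ with at most $d+\ell$ members.

## 2 Identifiability

It is classical that $P_M$ determines $D(M)$ [Kagan et al., 1973, Eriksson and Koivunen, 2004]; Forré [2026] gives a recent account. We turn the classical finite-difference proof into statistics that count lines by their supports and vary continuously with the law. Characteristic functions have long been used as contrasts in independent component analysis [Chen and Bickel, 2005], and Schkoda et al. [2024] count confounders by means of cumulants. The useful feature here is that differences along the coordinate axes in a set $U$ remove all lines whose supports fail to contain $U$, however many there are.

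We quote two facts [see Kagan et al., 1973, or Forré, 2026, Theorems 3.17 and 3.20].

**Theorem 2.1 (Cramér; Marcinkiewicz).** *If a finite sum of independent real random variables is Gaussian, so is each summand. If the characteristic function of a real random variable equals the exponential of a polynomial near zero, the variable is Gaussian.*

Write $\varphi_P$ for the characteristic function of $P$. Let $\rho(P,Q)$ be the average of $|\varphi_P-\varphi_Q|$ over the ball of radius $2$ about the origin. By dominated convergence, weak convergence $P_n\Rightarrow P$ implies $\rho(P_n,P)\to0$.

Let $U\subseteq[d]$, let $b=(b_1,\dots,b_r)$ be a tuple of $r\ge0$ unit vectors, and put $q=r+|U|+3$. Let $V_1,\dots,V_q$ list the hyperplanes $b_j^\perp$, the coordinate axes indexed by $U$, and three copies of $\mathbb R^d$. Draw $t,\zeta_1,\dots,\zeta_q$ independently and uniformly from the unit ball. Let $h_i$ be the orthogonal projection of $\zeta_i/q$ onto $V_i$, and put $h_I=\sum_{i\in I}h_i$ for $I\subseteq[q]$. Define
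$$J(P;U,b)=2^{-q-d}\;\mathbb E\,\Big|\prod_{|I|\text{ even}}\varphi_P(t+h_I)-\prod_{|I|\text{ odd}}\varphi_P(t+h_I)\Big|.$$
This quantity is continuous in $b$ and is at most $2^{-r}$. It also satisfies
$$|J(P;U,b)-J(Q;U,b)|\le\rho(P,Q).\tag{2}$$
To see this, replace the $2^q$ factors one at a time. All have modulus at most one. Given the $h_i$, the point $t+h_I$ is uniform on a unit ball inside the ball of radius $2$. So each replacement changes the expectation by at most $2^d\rho(P,Q)$.

For a matrix $B'$ with an acyclic graph, let $b(B')$ be the tuple of columns of $(I-B')^{-1}$, normalized to unit length. Define
$$J_{\mathcal U,r}(P)=\min_{b_1,\dots,b_r}\ \max_{U\in\mathcal U}J(P;U,b),\qquad J_{i\to j}(P)=\inf_{B'\text{ acyclic},\ B'_{ji}=0}J(P;\varnothing,b(B')).$$
Both inherit the Lipschitz bound (2).

**Theorem 2.2.**

*(a) For every model $M$, we have $J_{\mathcal U,r}(P_M)>0$ iff $\nu_{\mathcal U}(\sigma(M))>r$.*

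*(b) For every $M\in\mathcal L$, we have $J_{i\to j}(P_M)>0$ iff $G(M)$ has the edge $i\to j$.*

The proof uses two lemmas.

**Lemma 2.1.** *$J(P_M;U,b)=0$ iff every line of $D(M)$ whose support contains $U$ is spanned by one of the $b_j$.*

*Proof.* Collect parallel columns to write
$$X=\sum_{k=1}^m a_k\eta_k+W,\tag{3}$$
where the unit vectors $a_k$ span the distinct lines of $D(M)$, the terms are independent, and $W$ is Gaussian. By Cramér's theorem, each $\eta_k$ is non-Gaussian. We have $\varphi_{P_M}(t)=\varphi_W(t)\prod_k\varphi_{\eta_k}(\langle a_k,t\rangle)$.

Suppose the condition on lines holds. Then each $a_k$ is orthogonal to some $V_i$. Adding $i$ to $I$ or removing it leaves $\langle a_k,t+h_I\rangle$ unchanged, so the $k$th factor contributes equally to the two products in $J$. So does $\varphi_W$, since it is the exponential of a polynomial of degree at most two and $q\ge3$. Hence $J=0$.

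Conversely, suppose that $J=0$, that $\operatorname{supp}a_1\supseteq U$, and that $a_1$ is parallel to no $b_j$. Then $a_1$ is orthogonal to none of the subspaces $V_1,\dots,V_q,a_2^\perp,\dots,a_m^\perp$. Choose vectors $z_1,\dots,z_p$, one from each subspace in this list, with $\langle a_1,z_i\rangle=1$. Near the origin,
$$\psi(t):=\log|\varphi_{P_M}(t)|^2=\sum_k g_k(\langle a_k,t\rangle)+\text{a quadratic form},\qquad g_k=\log|\varphi_{\eta_k}|^2 .$$

Write $\Delta_hf(t)=f(t+h)-f(t)$. The integrand of $J$ is continuous, so it vanishes whenever $|t|\le1$, $h_i\in V_i$ and $|h_i|\le1/q$. Taking logarithms of moduli gives $\Delta_{yz_1}\cdots\Delta_{yz_q}\psi(t)=0$ for all small $t\in\mathbb R^d$ and $y\in\mathbb R$. Apply the remaining operators $\Delta_{yz_i}$ and set $t=xa_1$. The quadratic form and all terms with $k\ge2$ disappear. This leaves
$$\Delta_y^{\,p}g_1(x)=0\quad\text{for all small }x,y.$$

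Convolutions of $g_1$ with narrow smooth kernels satisfy the same equation on a fixed interval around zero. Dividing by $y^p$ and letting $y\to0$ shows that they are polynomials of degree less than $p$ there. So is their uniform limit $g_1$. But $|\varphi_{\eta_1}|^2$ is the characteristic function of the difference of two independent copies of $\eta_1$. By Theorem 2.1, that difference is Gaussian, and then so is $\eta_1$. This is a contradiction. □

**Lemma 2.2.** *Let $M\in\mathcal L$ have coefficient matrix $B$, and let the $B_n$ be acyclic. If $J(P_M;\varnothing,b(B_n))\to0$, then $B_n\to B$.*

*Proof.* Every subsequence has a further subsequence along which the $B_n$ share a causal ordering and $b(B_n)$ converges to some $b$. It suffices to prove convergence along such a subsequence.

By continuity, $J(P_M;\varnothing,b)=0$. By Lemma 2.1, there are a permutation $\pi$ and nonzero scalars $c_v$ with $b_v=c_vT_{\pi(v)}$. The matrix with columns $b_v$ is therefore invertible. It is also triangular in the shared ordering, so its diagonal entries are nonzero. Thus $T_{v,\pi(v)}\ne0$, and so $v\in R_M(\pi(v))$, for every $v$. A nontrivial cycle of $\pi$ would give a directed cycle in $G(M)$. Hence $\pi$ is the identity. Dividing each column by its diagonal entry gives $(I-B_n)^{-1}\to T$, so $B_n\to B$. □

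*Proof of Theorem 2.2.* (a) The minimum is attained, by compactness. By Lemma 2.1, it is zero iff there are $r$ unit vectors such that every line with support in $\mathcal U$ is spanned by one of them. This holds iff there are at most $r$ such lines.

(b) If $B_{ji}=0$, take $B'=B$ and use Lemma 2.1. Conversely, if the infimum is zero, Lemma 2.2 shows that $B$ is a limit of matrices whose $(j,i)$ entry is zero. □

In particular, $P_M$ determines the ancestral order of a faithful model, as Salehkaleybar et al. [2020] showed by comparing supports. With even one confounder, no other feature of the graph is identified throughout the class. The proof repeats the exchange of columns used by them and by Hoyer et al. [2008].

**Theorem 2.3.** *Let $\ell\ge1$, and let $f$ be a function of directed acyclic graphs on $[d]$. If $P_M$ determines $f(G(M))$ on $\mathcal F_\ell$, then $f(G)$ depends only on the ancestral order of $G$.*

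*Proof.* Fix an order $R$. Consider the matrices $T$ with unit diagonal whose columns have supports $R(1),\dots,R(d)$, and let $G_T$ be the graph of $I-T^{-1}$. Every graph with ancestral order $R$ is some $G_T$, as one sees by giving its edges positive coefficients.

Suppose $T$ and $T'$ differ only in column $v$. Apply Lemma 1.1 to $[\,T\mid T'_v\,]$ and $[\,T'\mid T_v\,]$, with i.i.d. uniform sources and $W=0$. The two resulting models lie in $\mathcal F_1$ and have the same law. So $f(G_T)=f(G_{T'})$. Changing one column at a time completes the proof. □

**Example 1.** Faithfulness cannot simply be dropped when $\ell\ge1$. Let $X_1=\xi_1+\xi_3$ and $X_2=\xi_2+\xi_3$, with i.i.d. uniform $\xi_k$. Writing $X_2=X_1-\xi_1+\xi_2$ gives an unfaithful model with the edge $1\to2$ and the confounder $\xi_1$. By symmetry, the same law arises with the edge $2\to1$. □

## 3 Forced Flips: Beyond Decidability and Progressiveness

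We use the framework of Genin [2018] and Genin and Mayo-Wilson [2020]. A **question** is a finite family of disjoint sets of models, called **answers**. Observations are i.i.d. from $P_M$, where $M$ lies in some answer. A **method** is a sequence of measurable maps $\lambda_n$, each of which returns an answer or suspends judgment after $n$ observations. Those authors also require the decision regions to have Lebesgue-null boundaries. Our methods meet this requirement, and our lower bounds do not use it.

A method is **consistent** if, in every such model, its probability of giving the true answer tends to one. A question is **decidable** if, for each $\alpha>0$, some consistent method gives a false answer with probability at most $\alpha$, in every model and at every sample size. It is **progressively solvable** if, for each $\alpha>0$, there is a consistent method whose probability of giving the true answer never falls by $\alpha$ or more between one sample size and a later one.

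A sequence of answers $(\mathcal A_0,\dots,\mathcal A_k)$ is **forced** if, for every consistent method and every $\varepsilon>0$, there are $M\in\mathcal A_k$ and $n_0<\dots<n_k$ such that
$$P_M^\infty(\lambda_{n_t}=\mathcal A_t\text{ for all }t)>1-\varepsilon .$$
The **flip number** of a question is the supremum of $k$ over forced sequences in which consecutive answers differ. Kelly and Mayo-Wilson [2010] used forcing of this kind for Gaussian models. Genin and Kelly [2019] studied forced reversals and cycles of opinion in a non-statistical setting.

A run of a method **displays** the finite subsequences of the answers it gives. Call a method **$\alpha$-optimal** if it never suspends judgment after giving an answer and, in every model of the question:

- almost surely, it gives the true answer for all large $n$;
- with probability at least $1-\alpha$, it displays only forced sequences.

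**Lemma 3.1.** *Suppose a question has an $\alpha$-optimal method for every $\alpha\in(0,1)$. It is decidable iff no $(\mathcal A,\mathcal A')$ with $\mathcal A\ne\mathcal A'$ is forced. It is progressively solvable iff no $(\mathcal A,\mathcal A',\mathcal A)$ with $\mathcal A\neq\mathcal A'$ is forced.*

*Proof.* A forced pair makes the probability of a false answer exceed $1-\varepsilon$. A forced triple makes the probability of the true answer fall from above $1-\varepsilon$ to below $\varepsilon$.

Conversely, consider a run of an $\alpha$-optimal method that converges to the truth. If it ever gives a false answer, it displays such a pair. If it ever abandons the true answer, it displays such a triple. When no sequence of the relevant kind is forced, the corresponding event has probability at most $\alpha$. □

Weakly open hypotheses can be verified with controlled error [Genin and Kelly, 2017, Boeken et al., 2026]. We need an explicit version of this principle in which verified hypotheses accumulate.

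**Theorem 3.1.** *Let $(J_\theta)$ be a countable family of nonnegative functions of probability measures on $\mathbb R^d$, each $1$-Lipschitz for $\rho$. Suppose that, for each $\varepsilon>0$, only finitely many have supremum above $\varepsilon$. Put $\Theta(P)=\{\theta:J_\theta(P)>0\}$.*

*For each $\alpha\in(0,1)$ there are statistics $\hat\Theta_n$, each taking finitely many values on regions with null boundaries, such that the following hold whenever $\Theta(P)$ is finite.*

*(a) Almost surely, $\hat\Theta_n=\Theta(P)$ for all large $n$.*

*(b) With probability at least $1-\alpha$, we have $\hat\Theta_1\subseteq\hat\Theta_2\subseteq\dots\subseteq\Theta(P)$, and $\hat\Theta_n=\Theta(P)$ for all*
$$n\ge n_\alpha(\gamma):=C\gamma^{-2}\log\frac{\log(15/\gamma)}{\alpha}.$$
*Here $C$ is an absolute constant, and $\gamma\in(0,1]$ is any lower bound on the positive values $J_\theta(P)$.*

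*Proof.* Let $\hat P_n$ be the empirical measure. Since $\mathbb E|\varphi_{\hat P_n}(t)-\varphi_P(t)|^2\le1/n$, we have $\mathbb E\rho(\hat P_n,P)\le n^{-1/2}$. By the inequality of McDiarmid [1989], a function of $n$ independent variables that changes by at most $c$ with each variable exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nc^2))$. For $\rho(\hat P_n,P)$ we may take $c=2/n$. For $k\ge1$, put
$$n_k=\Big\lceil 9^k\Big(1+\sqrt{2\log(k(k+1)/\alpha)}\Big)^2\Big\rceil .$$
Then the event $E_k=\{\rho(\hat P_{n_k},P)\le3^{-k}\}$ fails with probability at most $\alpha/(k(k+1))$.

Each $J_\theta(\hat P_{n_k})$ is a continuous function of the sample, and only countably many of its level sets have positive Lebesgue measure. Choose $\tau_k\in[3\cdot3^{-k},4\cdot3^{-k}]$ avoiding all those levels. Set $\hat\Theta_n=\varnothing$ for $n<n_1$, and
$$\hat\Theta_n=\{\theta:J_\theta(\hat P_{n_k})>\tau_k\}\qquad\text{for }n_k\le n<n_{k+1}.$$
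These statistics take finitely many values, on regions with null boundaries. On $E_k$,
$$\{\theta:J_\theta(P)>5\cdot3^{-k}\}\subseteq\hat\Theta_{n_k}\subseteq\{\theta:J_\theta(P)>2\cdot3^{-k}\}.$$
The Borel–Cantelli lemma gives (a). The event $\bigcap_kE_k$ has probability at least $1-\alpha$. On it the sets are nested, because $2\cdot3^{-k}>5\cdot3^{-k-1}$. They equal $\Theta(P)$ from the first $k$ with $5\cdot3^{-k}<\gamma$. That $k$ satisfies $3^k\le15/\gamma$, which gives (b). □

## 4 Main Result

The main result has a topological part and a statistical part. By Theorem 2.2, every model has a positive **margin**
$$\gamma(M)=\min\{J_{\mathcal U,r}(P_M):r<\nu_{\mathcal U}(\sigma(M))\}.$$

**Theorem 4.1.**

*(a) If $M$ and $N$ are any models with $\rho(P_M,P_N)<\gamma(M)$, then $\sigma(M)\le\sigma(N)$. Hence each hypothesis $\sigma\ge F$ is weakly open among the laws of all models.*

*(b) Let $N$ be faithful. Then $P_M$ is a weak limit of laws of faithful models with signature $\sigma(N)$ iff $\sigma(M)\le\sigma(N)$.*

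*(c) On $\mathcal L$, the matrix $B$ is a weakly continuous function of $P_M$. In particular, the hypothesis $i\to j$ is weakly open among the laws of models in $\mathcal L$.*

Part (c) contains Theorem 4.1 of Genin and Mayo-Wilson [2020]. Parts (a) and (b) say exactly what takes its place under confounding.

For the statistical part, fix $\ell\in\{0,1,\dots,\infty\}$ and a set $S\subseteq[d]$ of size $s\ge2$. Let $\ell_S(M)$ be the number of confounders of $M$ that have nonzero total effects on at least two variables in $S$.

Call a model **basic** if $Z=0$, each component of $\xi$ is uniform on an interval, and the variables outside $S$ have neither edges nor confounders. Let $\mathcal M$ be $\mathcal F_\ell$, or any subclass containing all its basic models. An **order question** is specified by disjoint nonempty sets of orders on $S$. Each set defines an answer, namely the models $M\in\mathcal M$ whose restricted order $R_M|_S$ lies in the set. We say that the answer **allows** those orders.

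Given orders $R_0,\dots,R_k$ on $S$, write
$$R_{t:t'}(v)=R_{t'}(R_{t'-1}(\cdots R_t(v)\cdots))\qquad(t\le t').$$
Define a relation on $\{0,\dots,k\}\times S$ by
$$(t,v)\prec(t',v')\iff t<t'\ \text{ and }\ R_{t:t'}(v)\subseteq R_{t'}(v').$$
It is transitive, since the displayed inclusion implies $R_{t:t''}(v)\subseteq R_{t':t''}(v')$ for $t''>t'$. The **width** $w(R_0,\dots,R_k)$ is the largest size of an antichain for $\prec$.

**Theorem 4.2.** *For answers $\mathcal A_0,\dots,\mathcal A_k$ to an order question, the following are equivalent.*

*(i) The sequence $(\mathcal A_0,\dots,\mathcal A_k)$ is forced.*

*(ii) There are orders $R_t$ allowed by $\mathcal A_t$, and frames $F_t$ for $R_t$, with $F_0\le\dots\le F_k$ and $|F_k|\le s+\ell$.*

*(iii) There are orders $R_t$ allowed by $\mathcal A_t$ with $w(R_0,\dots,R_k)\le s+\ell$.*

*Moreover, for each $\alpha\in(0,1)$ there is an $\alpha$-optimal method that does not depend on $\ell$. In any model $M$ of the question, with probability at least $1-\alpha$, every sequence it displays satisfies (iii) with $\ell_S(M)$ in place of $\ell$, and it is correct at all $n\ge n_\alpha(\gamma(M))$.*

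Together with Lemma 3.1, this determines which order questions are decidable and which are progressively solvable. By Theorem 2.3, when $\ell\ge1$ it covers every consistently solvable question that partitions $\mathcal F_\ell$ according to the graph. The freedom in choosing $\mathcal M$ shows that the classification is unchanged if the noise is assumed to be bounded, to have densities, or to have no Gaussian component.

**Corollary 4.1.** *The question whether $R_M|_S$ is a given total order or its reverse has flip number $\lfloor\ell/(s-1)\rfloor$. It is decidable iff $\ell<s-1$, and progressively solvable iff $\ell<2(s-1)$.*

**Corollary 4.2.** *On $\mathcal F_\ell$, the question whether $i\to j$ or $j\to i$ has flip number $\ell$. It is decidable iff $\ell=0$, and progressively solvable iff $\ell\le1$.*

*For each $\alpha$, a single method converges almost surely on $\mathcal F_\infty$ and, with probability at least $1-\alpha$, reverses its answer at most $\ell_{\{i,j\}}(M)$ times. In particular, orientation is decidable among faithful models in which no confounder affects both $i$ and $j$, however many confounders act elsewhere.*

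**Corollary 4.3.** *The question of which order $R_M|_S$ is has flip number $\binom s2+\ell s$. It is progressively solvable iff $\ell=0$.*

**Corollary 4.4.** *On $\mathcal L$, for each $\alpha$ there is an estimate of the edge set that is almost surely eventually correct and that, with probability at least $1-\alpha$, never contains a false edge and never drops an edge. Hence, on $\mathcal L$, orientation is decidable and the graph is progressively solvable.*

*Proof of Corollary 4.1.* Let $R_0,\dots,R_k$ alternate between the two orders. Each $R_t(v)$ contains the last element of $R_t$, which is the first element of $R_{t+1}$. So $R_{t:t'}(v)=S$ whenever $t<t'$. Hence $(t,v)\prec(t',v')$ iff $t<t'$ and $v'$ is first in $R_{t'}$.

There are thus $s+k(s-1)$ minimal points, and the other $k$ points form a chain above any point with $t=0$. So the width is $s+k(s-1)$. An alternating sequence with $k$ flips is therefore forced iff $k(s-1)\le\ell$. Now apply Lemma 3.1. □

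*Proof of Corollary 4.2.* Take $S=\{i,j\}$. Let $\mathcal M$ consist of the models in $\mathcal F_\ell$ in which $i$ and $j$ are adjacent, or neither is an ancestor of the other. This class contains the basic models. On it, the question of Corollary 4.1 has exactly the answers $i\to j$ and $j\to i$. A sequence with $k$ reversals has width $2+k$, so the remaining claims follow from the last part of Theorem 4.2. □

*Proof of Corollary 4.3.* In a frame with at most $s+\ell$ members, the sizes of the members sum to between $s$ and $\binom{s+1}2+\ell s$. Along a chain of frames, this sum increases whenever the order changes. This gives the upper bound.

For the lower bound, label $S$ as $\{1,\dots,s\}$ and start from the frame of singletons. For $v=s-1,\dots,1$ in turn, enlarge the member $\{v\}$ by adding $s,s-1,\dots,v+1$, one element at a time. Each step gives a frame for a new order. After $\binom s2$ steps we reach the total order.

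Now add a new member $\{1\}$, and enlarge it by adding $s,s-1,\dots,2$. The old members remain closed. These $s$ steps each change the order, and they end at the total order again. This round can be performed $\ell$ times, which gives the lower bound.

If $\ell\ge1$, the total order is left and then regained, so the question is not progressively solvable. If $\ell=0$, each order has only one frame of the permitted size. Since $\le$ is antisymmetric, no order can be left and regained. □

*Proof of Corollary 4.4.* Apply Theorem 3.1 to the functions $J_{i\to j}$, and use Theorem 2.2(b). Report an orientation when exactly one of the two edges is in $\hat\Theta_n$. Report a graph when $\hat\Theta_n$ is acyclic. On the event in Theorem 3.1(b), no reported orientation is false, and the true graph is never abandoned. □

We now prove the two theorems. Theorem 4.2 needs two combinatorial lemmas. The first shows that observed variables outside $S$ cannot stand in for confounders.

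For a faithful model $M$, form $\sigma_S(M)$ from $\sigma(M)$ as follows. Delete one copy of $R_M(v)$ for each $v\notin S$, intersect the remaining members with $S$, and discard empty sets. The result is a frame for $R_M|_S$. Apart from the $s$ sets $R_M(v)\cap S$ with $v\in S$, its members come from distinct confounders.

**Lemma 4.1.** *If $M$ and $N$ are faithful and $\sigma(M)\le\sigma(N)$, then $\sigma_S(M)\le\sigma_S(N)$.*

*Proof.* Take an injection witnessing $\sigma(M)\le\sigma(N)$, and treat the elements $v\notin S$ one at a time. The image $Y$ of $R_M(v)$ contains $v$ and is $R_N$-closed, so $Y\supseteq R_N(v)$. Delete $R_M(v)$ on the left and $R_N(v)$ on the right. If another member was sent to the deleted copy of $R_N(v)$, send it to $Y$ instead. We again have an injection into supersets. After all the deletions, intersecting with $S$ preserves the inclusions and sends nonempty sets to nonempty sets. □

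**Lemma 4.2.** *Orders $R_0,\dots,R_k$ on $S$ have frames $F_0\le\dots\le F_k$ with $|F_k|=w(R_0,\dots,R_k)$. Conversely, for any increasing sequence of frames for these orders, the width is at most the number of members of $F_k$, even if repeated singletons are counted only once.*

*Proof.* By the theorem of Dilworth [1950], a finite partial order of width $w$ can be partitioned into $w$ chains. Apply this to $\prec$. For a chain $K$ and a time $\tau$, let $(t,v)$ be the last point of $K$ with $t\le\tau$, and put $U_K(\tau)=R_{t:\tau}(v)$. If there is no such point, put $U_K(\tau)=\varnothing$.

The set $U_K(\tau)$ is $R_\tau$-closed. It increases with $\tau$: this is clear between points of $K$, and at a new point it follows from the definition of $\prec$. If $(\tau,v)\in K$, then $U_K(\tau)=R_\tau(v)$. So the nonempty sets $U_K(\tau)$ form the required frame $F_\tau$.

For the converse, fix injections witnessing $F_t\le F_{t+1}$. Attach to each point $(t,v)$ a copy of $R_t(v)$ in $F_t$, and follow it through the injections. By induction, its image in $F_\tau$ contains $R_{t:\tau}(v)$, because that image is $R_\tau$-closed.

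Suppose distinct points $(t,v)$ and $(t',v')$, with $t\le t'$, arrive at the same member of $F_k$. By injectivity, $t<t'$, and the image of $(t,v)$ in $F_{t'}$ is the attached copy of $R_{t'}(v')$. Thus $(t,v)\prec(t',v')$. So the points arriving at any one member form a chain.

Finally, a point arriving at any copy of a singleton $\{v\}$ has the form $(t,v)$, with $R_{t:\tau}(v)=\{v\}$ for all $\tau\ge t$. All such points together form one chain. An antichain meets each chain at most once, which gives the bound. □

*Proof of Theorem 4.1.* (a) If $r<\nu_{\mathcal U}(\sigma(M))$, then (2) gives $J_{\mathcal U,r}(P_N)\ge\gamma(M)-\rho(P_M,P_N)>0$. By Theorem 2.2(a), $r<\nu_{\mathcal U}(\sigma(N))$. Now use (1).

(b) Necessity follows from (a). For sufficiency, write $X$ as in (3). Let $a'_1,\dots,a'_{m'}$ span the lines of $D(N)$, indexed so that $\operatorname{supp}a_k\subseteq\operatorname{supp}a'_k$ for $k\le m$. For $k>m$, put $a_k=0$ and let $\eta_k$ be a new independent uniform variable.

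For all but finitely many $\varepsilon$, the vectors $a_k+\varepsilon a'_k$ have the same supports as the $a'_k$ and are pairwise non-parallel. This is because each relevant entry or $2\times2$ minor is a polynomial in $\varepsilon$ with nonzero leading coefficient. By Lemma 1.1, after reordering the columns, $\sum_k(a_k+\varepsilon a'_k)\eta_k+W$ comes from a faithful model with signature $\sigma(N)$. It converges to $X$ as $\varepsilon\to0$.

(c) Let $P_{M_n}\Rightarrow P_M$ within $\mathcal L$, and let $B_n$ be the coefficient matrix of $M_n$. Lemma 2.1 gives $J(P_{M_n};\varnothing,b(B_n))=0$. By (2), $J(P_M;\varnothing,b(B_n))\to0$, so $B_n\to B$ by Lemma 2.2. Constant sequences show that $B$ is a function of the law. □

*Proof of Theorem 4.2.* Lemma 4.2 shows that (ii) and (iii) are equivalent.

*(ii) implies (i).* Fix injections along the chain of frames, and index the columns of a matrix by the members of $F_k$. At time $t$, prescribe as the support of a column the member of $F_t$ that is carried to it, or the empty set if there is none. For each $v\notin S$, add a column with support $\{v\}$ at all times. There are $m\le d+\ell$ columns in total.

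Let $\mathcal K_t$ be the set of $d\times m$ matrices with exactly the supports prescribed at time $t$. These matrices have rank $d$. Since the supports increase with $t$, the set $\mathcal K_t$ lies in the closure of $\mathcal K_{t+1}$.

Let $\xi$ be uniform on $[0,1]^m$, and let $Q_A$ be the law of $A\xi$. Extend $R_t$ to $[d]$ by leaving the elements outside $S$ unrelated to all others. For $A\in\mathcal K_t$, delete the zero columns, reorder the rest and apply Lemma 1.1. This shows that $Q_A$ is the law of a basic model in $\mathcal A_t$.

The map $A\mapsto Q_A$ is continuous in total variation at every matrix of rank $d$. Indeed, append $m-d$ fixed rows to make the matrix invertible. The image of $\xi$ is then uniform on a parallelepiped, and this law varies continuously in total variation with the matrix. The law $Q_A$ is one of its marginals. Consequently, the probability of any event determined by finitely many observations is continuous in $A$.

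Now take a consistent method and put $\delta=\varepsilon/(k+1)$. Choose any $A^{(0)}\in\mathcal K_0$. By consistency, there is $n_0$ such that $\lambda_{n_0}=\mathcal A_0$ has probability above $1-\delta$ under $Q_{A^{(0)}}$.

Suppose that $A^{(t)}\in\mathcal K_t$ gives probability above $1-\delta$ to each event $\lambda_{n_\tau}=\mathcal A_\tau$ with $\tau\le t$. Choose $A^{(t+1)}\in\mathcal K_{t+1}$ so close to $A^{(t)}$ that these strict inequalities persist. Consistency supplies $n_{t+1}>n_t$ for which the next inequality holds as well. At $t=k$, a union bound proves (i).

*The method.* Apply Theorem 3.1 to the functions $J_{\mathcal U,r}$. This is permitted because $J_{\mathcal U,r}\le2^{-r}$ and there are finitely many $\mathcal U$. For a signature $F$, put $\Theta_F=\{(\mathcal U,r):r<\nu_{\mathcal U}(F)\}$. By (1), $\Theta_F\subseteq\Theta_{F'}$ iff $F\le F'$. By Theorem 2.2(a), $\Theta(P_M)=\Theta_{\sigma(M)}$, which is finite.

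The method starts by suspending judgment. At time $n$, it checks whether $\hat\Theta_n=\Theta_F$ for the signature $F$ of some faithful model, and whether the order on $S$ determined by $F$ is allowed by some answer. If both hold, it gives that answer. Otherwise it repeats its previous output. This rule does not involve $\ell$, and its decision regions have null boundaries. By Theorem 3.1(a), it is almost surely eventually correct.

Consider the event in Theorem 3.1(b). On it, the method is correct from $n_\alpha(\gamma(M))$ onward. Also, any displayed sequence is read from signatures of faithful models satisfying
$$\sigma(M_0)\le\dots\le\sigma(M_k)\le\sigma(M).$$
By Lemma 4.1, the frames $\sigma_S(M_0),\dots,\sigma_S(M_k),\sigma_S(M)$ increase.

Any singleton $\{v\}$ in $\sigma_S(M)$ equals $R_M(v)\cap S$. So, counting repeated singletons once, this last frame has at most $s+\ell_S(M)$ members. Lemma 4.2 bounds the width of the whole sequence of orders by that number. Dropping the last order cannot increase the width. Hence the displayed sequence satisfies (iii) with $\ell_S(M)$ in place of $\ell$. Since $\ell_S(M)\le\ell$, the sequence is forced. The method is therefore $\alpha$-optimal.

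*(i) implies (iii).* Apply the definition of a forced sequence to this method, with $\alpha=\varepsilon=1/3$. In some model, the sequence is displayed with probability above $2/3$. It is therefore displayed on some run in the event just considered, and so it satisfies (iii). □

**Example 2.** The flips in Corollary 4.2 can be written out. Let the $\xi_k$ be i.i.d. uniform, and let $X=A\xi$, where $A$ is successively
$$\begin{pmatrix}1&0\\ \beta&1\end{pmatrix},\qquad\begin{pmatrix}1&\varepsilon_1&\varepsilon_1\\ \beta&1&0\end{pmatrix},\qquad\begin{pmatrix}1&\varepsilon_1&\varepsilon_1&0\\ \beta&1&\varepsilon_2&\varepsilon_2\end{pmatrix},\qquad\dots$$
Here $\beta\ne0$ is arbitrary and $1\gg\varepsilon_1\gg\varepsilon_2\gg\dots>0$. In each matrix, take the last two columns for the noise terms of the observed variables and the others for confounders. The edge is then $1\to2$, then $2\to1$, then $1\to2$, with zero, one and two confounders. Its coefficient is $\beta$, then $\varepsilon_1$, then $\varepsilon_2/\varepsilon_1$.

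Each law can be made as close to its predecessor in total variation as we like, and each edge coefficient as small as we like. So restoring a bound on the edge coefficients does not lower the flip number in Corollary 4.2. □

## 5 Conclusions and Future Research

In faithful linear, non-Gaussian models, the changes of opinion that cannot be avoided are determined by the width of a finite partial order. For the orientation of one edge, each non-Gaussian confounder costs exactly one flip, and Gaussian confounders cost none. Decidability is lost with the first non-Gaussian confounder and progressiveness with the second. Questions whose answers differ on many variables at once, such as the direction of a long chain, can tolerate more.

Three problems remain. First, our statistics are explicit but expensive, since they involve many set families and nonconvex minimization. We make no claim of computational efficiency, or of optimality for the sample size $n_\alpha(\gamma(M))$. Second, the lower bounds use arbitrarily weak sources and treat $\ell$ as an upper bound. The classification may change if the number of sources is known exactly or their strengths are bounded below. Third, we require every observed variable to have non-Gaussian noise of its own. Allowing some of these terms to be Gaussian would combine the flips studied here with those found by Kelly and Mayo-Wilson [2010].
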